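\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fr}[1]{\langle #1\rangle}
\newcommand{\Mall}{M_{\mathrm{all}}}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\Pos}{Pos}
\DeclareMathOperator{\Unit}{Unit}
\DeclareMathOperator{\Less}{Less}
\DeclareMathOperator{\wt}{wt}

\title{Non-deterministic Timed Finite State Machines:\\
Choosing Two Timeout Values to Achieve Equivalence Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivalence of timed finite state machines (TFSMs) with known time constants reduces to equivalence of untimed machines. We study how far this extends when some constants are unknown positive integers, each of which may occur in many states. We prove that it is undecidable whether two values $p,q$ can be chosen so that a given non-deterministic TFSM, with no guards and with timeouts in $\{1,p,q,\infty\}$, becomes equivalent to a fixed one-state machine. The same holds for serial compositions of arbitrarily many deterministic TFSMs. The number two is optimal: the problem of making two TFSMs equivalent is decidable with one unknown. With any number of unknowns, it is decidable when both machines are complete and deterministic, or when neither has a loop of timeouts.
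\end{abstract}

\section{Introduction}

Finite state machines (FSMs) are a standard way to specify protocols and reactive systems. When the reaction to an input depends on how long the system has waited for it, the machine is given a clock, which is reset by every transition. The resulting timed FSMs (TFSMs) may have timed guards, which enable a transition during an interval of time~\cite{Gromov}, or timeouts, which change the state when no input arrives~\cite{Merayo,Zhigulin}.

Bresolin, El-Fakih, Villa and Yevtushenko~\cite{BEVY14} showed that two complete deterministic TFSMs, with guards, timeouts or both, are equivalent exactly when two untimed abstractions of them are equivalent. They also identified loops of timeouts as the feature that guards cannot reproduce. As next steps they named non-deterministic machines, composition, and the synthesis of unknown machines; intersection was later treated in~\cite{BEVY21}. Their abstractions need the numerical value of every timeout. We consider a modest form of synthesis in which all states and transitions are given, and only a few such values remain to be chosen.

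Unknown constants, or parameters, have long been studied for timed automata~\cite{AHV}. A recent preprint shows that discrete-time reachability is undecidable with two clocks and two parameters~\cite{TwoClocks}. Results of this kind use clocks to carry numbers from one transition to the next, which a TFSM cannot do.

The closest earlier result is due to Andr\'e, Arcile and Lefaucheux~\cite{AAL}. They ask whether the integer parameters of a one-clock timed automaton can be chosen so that two sets of execution times coincide. They prove decidability for one parameter and undecidability for sufficiently many. In arithmetic with divisibility, similar undecidability results come from defining multiplication by least common multiples~\cite{Robinson,BozgaIosif,PerezRaha}. Applied to TFSMs, that method spends at least one parameter on each unknown of a Diophantine equation. Two parameters are known to suffice for reproducing the counting functions of parametric Presburger formulas with many parameters~\cite{BGNW}. Such formulas may multiply any quantified variable by a parameter, whereas a TFSM sees only one delay at a time, modulo the lengths of its loops.

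In this paper we prove that choosing two positive integer timeout values so as to achieve equivalence is already undecidable. This holds for non-deterministic TFSMs with timeouts, and for serial compositions of arbitrarily many deterministic ones. As in~\cite{BEVY14}, every state has a single timeout successor. We then use known decision procedures to show that the result is sharp. For a pair of TFSMs the problem is decidable if there is one parameter, if both machines are complete and deterministic, or if there are no loops of timeouts.

The proof hides all the unknowns of a Diophantine equation in a factorization of one number. The first parameter gives the number, and the second selects the factors. No factor is available as a duration, but the loops can recognize unit fractions whose denominators are products of factors, and we show that this is enough to evaluate polynomials. We borrow from Stockmeyer and Meyer~\cite{SM} the idea of testing several congruences by a non-deterministic choice among cycles. Coding a tuple by Chinese remaindering goes back to G\"odel.

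\section{Parametric Timed FSM Models}\label{sec:models}

We write $\N=\{0,1,2,\dots\}$. A \emph{timed input word} is a sequence $(i_1,d_1)\dots(i_k,d_k)$, where the real number $d_j\ge0$ is the delay that precedes the input $i_j$. Outputs are instantaneous, so we omit their timestamps.

\begin{definition}[TFSM~\cite{BEVY14}]
A TFSM is a tuple $M=(S,I,O,\lambda,s_0,\Delta)$ with finite sets $S$, $I$, $O$ of states, inputs and outputs, and initial state $s_0$. The finite set $\lambda$ consists of transitions $(s,i,g,o,s')$, where the guard $g$ is an interval with endpoints in $\N\cup\{\infty\}$. The function $\Delta$ assigns to each state a successor state and a timeout, which is a positive integer or $\infty$.
\end{definition}

If $\Delta(s)=(s',\tau)$, let $\sigma(s,d)=(s,d)$ for $d<\tau$, and $\sigma(s,d)=\sigma(s',d-\tau)$ otherwise. Thus $\sigma(s,d)$ gives the state and the clock value after waiting $d$ time units from $s$. A transition is \emph{enabled from $s$ after $d$} if $\sigma(s,d)$ consists of its source state and a value in its guard. A run over $v=(i_1,d_1)\dots(i_k,d_k)$ is a sequence of $k$ transitions, with targets $s_1,\dots,s_k$, in which the $j$-th transition has input $i_j$ and is enabled from $s_{j-1}$ after $d_j$. The \emph{behavior} $B_M(v)$ is the set of output words of these runs. Two machines are \emph{equivalent} if their behaviors agree on every $v$.

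A machine is \emph{complete} if, for every state, delay and input, at least one transition is enabled, and \emph{deterministic} if at most one is. In a \emph{TFSM with timeouts} all guards are $[0,\infty)$, and we omit them. In a \emph{TFSM with timed guards} all timeouts are $\infty$. A \emph{loop} is a cycle of timeout successors whose timeouts are all finite, and its \emph{length} is their sum.

\begin{definition}[Parametric TFSM]
A \emph{term} over parameters $p_1,\dots,p_k$ is an expression $a_0+a_1p_1+\dots+a_kp_k$ with all $a_j\in\N$. In a \emph{parametric TFSM}, finite endpoints of guards are terms and finite timeouts are non-zero terms. A \emph{valuation} $\nu$ assigns a positive integer to each parameter, and turns the machine $M$ into a TFSM $M[\nu]$. The \emph{parametric equivalence problem} asks, given $M$ and $M'$, whether $M[\nu]$ and $M'[\nu]$ are equivalent for some $\nu$.
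\end{definition}

A parametric TFSM is called complete, or deterministic, if it is so under every valuation.

\paragraph{Abstraction of parametric machines.}
All constants are integers, so replacing a non-integer delay $d$ by $\lfloor d\rfloor+\frac12$ does not change the enabled transitions. For a state $s$ and a transition $e$ of the same machine, let
\[
E(s,e)=\{t\in\N \mid e \text{ is enabled from $s$ after } t/2\}.
\]
This set is empty if waiting from $s$ never leads to the source of $e$. Otherwise, let the term $A$ be the time at which that source is first entered, let $\tau$ be its timeout, and let $g$ be the guard of $e$. The set $Y=\{2A+y\mid y\in\N,\ y<2\tau,\ y/2\in g\}$ is an interval of integers, and
\begin{equation}\label{eq:shape}
E(s,e)=
\begin{cases}
Y+\ell\N & \text{if the source of $e$ is on a loop, of length } \ell/2,\\
Y & \text{otherwise.}
\end{cases}
\end{equation}
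Given two machines with disjoint sets of states and a valuation, the \emph{profile} of $t\in\N$ is the set of pairs $(s,e)$, from either machine, with $t\in E(s,e)$. A set of pairs is \emph{realized} if it is the profile of some $t$. The next lemma adapts the interval abstraction of~\cite{BEVY14}.

\begin{lemma}\label{lem:profiles}
Given parametric TFSMs $M$ and $M'$, one can compute a Boolean combination of statements ``$\Pi$ is realized'' that holds under $\nu$ exactly when $M[\nu]$ and $M'[\nu]$ are equivalent.
\end{lemma}

\begin{proof}
For a family $\mathcal F$ of sets of pairs, define an untimed FSM with the states of $M$ and the input alphabet $I\times\mathcal F$. It moves from $s$ to $s'$ on $(i,\Pi)$ with output $o$ if $(s,e)\in\Pi$ for some transition $e$ with input $i$, output $o$ and target $s'$. Do the same for $M'$. When $\mathcal F$ is the family realized under $\nu$, replacing delays by their profiles maps timed input words onto $(I\times\mathcal F)^*$ and preserves the output words of both machines. So the timed machines are equivalent exactly when the untimed ones are. Equivalence of untimed FSMs is decidable by the subset construction. We take the disjunction, over all $\mathcal F$ for which it holds, of the statement that the realized family is $\mathcal F$.
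\end{proof}

For a fixed valuation, (\ref{eq:shape}) makes each of these statements a sentence of Presburger arithmetic. Equivalence under a given valuation is therefore decidable, also for non-deterministic machines.

\section{TFSMs with Two Unknown Timeouts}\label{sec:main}

The reduction has three parts. We first describe a kind of periodic condition that loops of timeouts can check. Next we translate a Diophantine equation into constraints on a tuple of fractions. Finally we encode the tuple in two parameters $p,q$, and express each constraint by periodic conditions. All terms in this section are over $p$ and $q$.

\subsection{Loops of timeouts and periodic windows}

\begin{definition}
Let $A$, $W$ and $L-W$ be terms, with $W$ non-zero. Under a valuation, the \emph{window} $[L;A,W]$ denotes the set $\{t\in\Z\mid (t-A)\bmod L<W\}$. A \emph{test} is a non-empty finite set of windows. A valuation \emph{passes} the test if no integer belongs to all its windows.
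\end{definition}

For example, if $D-1,D_1-1,\dots,D_r-1$ are non-zero terms, then the test
\begin{equation}\label{eq:div}
\bigl\{[D_1;0,1],\ \dots,\ [D_r;0,1],\ [D;1,D-1]\bigr\}
\end{equation}
is passed exactly when $D$ divides $\lcm(D_1,\dots,D_r)$.

The \emph{chain} of a term $ap+bq+c$ is a sequence of $a$ states with timeout $p$, then $b$ states with timeout $q$, then $c$ states with timeout $1$, each timing out to the next. The \emph{gadget} of $[L;A,W]$ is the concatenation of the chains of $A$, $W$ and $L-W$. Its last state times out to the first state of the chain of $W$. We call the first state of the gadget its \emph{entry}, and the states in the chain of $W$ \emph{marked}. Waiting $d$ time units from the entry leads to a marked state if and only if $\lfloor d\rfloor\ge A$ and $\lfloor d\rfloor$ belongs to the window.

An intersection of windows is periodic, so if it is non-empty it contains arbitrarily large integers. Hence a test fails if and only if some delay leads all its gadgets to marked states, and this delay can be taken to be a positive integer.

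Let $\Mall$ be the one-state machine with a single input, outputs $0$ and $1$, and timeout $\infty$, which may answer each input with either output.

\begin{lemma}\label{lem:machine}
Given tests $T_1,\dots,T_r$, one can build a complete parametric TFSM with timeouts $M$, over the alphabets of $\Mall$ and with all timeouts in $\{1,p,q,\infty\}$, such that $M[\nu]$ is equivalent to $\Mall$ if and only if $\nu$ passes all the tests.
\end{lemma}

\begin{proof}
Take states $s_0,\dots,s_r$ with timeout $\infty$, and a separate gadget for every window of every test. The state $s_r$ has self-loops with both outputs. For $1\le k\le r$, the state $s_{k-1}$ moves to $s_k$ with output $1$, and to the entry of any gadget of $T_k$ with output $0$. Every gadget state moves to $s_r$ with output $0$. Unmarked gadget states also move to $s_r$ with output $1$.

Fix a timed input word. Every binary word of the same length is a possible output, unless it begins with $1^{k-1}01$ for some $k\le r$. A word with this prefix is possible exactly when the delay $d_{k+1}$ leads some gadget of $T_k$ to an unmarked state. This is true for every delay exactly when $\nu$ passes $T_k$.
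\end{proof}

\subsection{Fraction systems}

For a rational number $\theta$, let $\fr\theta\in[0,1)$ be its fractional part and $\den(\theta)$ its denominator in lowest terms. In particular, $\den(0)=1$.

\begin{definition}
A \emph{fraction system} in the variables $\theta_1,\dots,\theta_n$ is a finite set of constraints of the following two kinds, where $f=\sum_j a_j\theta_j$ is a linear form with integer coefficients:
\[
\Pos(f):\quad 0<\fr f<\tfrac12,
\qquad\qquad
\Unit(f):\quad \fr f=\prod_{j:\,a_j\ne0}\frac1{\den(\theta_j)}.
\]
A \emph{solution} is a tuple of rationals with odd, pairwise coprime denominators that satisfies all the constraints.
\end{definition}

Only the values of the variables modulo $1$ matter. We write $f\prec f'$ for the three constraints $\Pos(f)$, $\Pos(f')$ and $\Pos(f'-f)$. Together they say that $0<\fr f<\fr{f'}<\frac12$.

\paragraph{Multiplying by a denominator.}
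Let $\xi$ be a variable or the form $0$. A \emph{fan with base $\xi$} consists of two fresh variables $\zeta,\zeta'$ and the constraints $\Unit(\alpha)$, $\Unit(\alpha')$ and $\Unit(\beta)$, where
\[
\alpha=2\zeta-2\xi,\qquad \alpha'=2\zeta'-2\xi,\qquad \beta=\zeta-\zeta'.
\]
If $\xi,\zeta,\zeta'$ have denominators $x,z,z'$ in a solution, then these forms have fractional parts $1/(xz)$, $1/(xz')$ and $1/(zz')$. Hence
\begin{equation}\label{eq:fan}
\fr\beta=x^2\fr\alpha\fr{\alpha'}.
\end{equation}
For instance, $\xi=\frac13$, $\zeta=-\frac17$ and $\zeta'=-\frac2{13}$ give the fractional parts $\frac1{21}$, $\frac1{39}$ and $\frac1{91}$. The construction is modelled on neighbouring Farey fractions, with a factor $2$ that lets all three denominators be odd.

For variables $\gamma_1,\gamma_2$, the \emph{comparison} $\Less(\xi_1,\gamma_1;\xi_2,\gamma_2)$ consists of two fresh fans, with bases $\xi_1$ and $\xi_2$, and the following constraints on their forms:
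\[
\gamma_1\prec\alpha_1,\quad \gamma_1\prec\alpha_1',\quad
\beta_1\prec\beta_2,\quad
\alpha_2\prec\gamma_2,\quad \alpha_2'\prec\gamma_2 .
\]
By (\ref{eq:fan}), every solution satisfies
\begin{equation}\label{eq:less}
\den(\xi_1)\fr{\gamma_1}<\sqrt{\fr{\beta_1}}<\sqrt{\fr{\beta_2}}<\den(\xi_2)\fr{\gamma_2}.
\end{equation}
The next two lemmas supply solutions of fans and keep their denominators coprime.

\begin{lemma}\label{lem:fan}
Let $x\ge1$ and $z>1$ be odd, with $z\equiv1\pmod x$, and let $z'=z+2x$. Then
\[
\xi=\frac{x-1}{2x},\qquad \zeta=-\frac{z-1}{2xz},\qquad \zeta'=-\frac{z'-1}{2xz'}
\]
have denominators $x,z,z'$ and satisfy the constraints of a fan.
\end{lemma}

\begin{proof}
The number $(x-1)/2$ is an integer coprime to $x$. The number $(z-1)/(2x)$ is an integer dividing $z-1$, so it is coprime to $z$, and likewise for $z'$. Direct calculation gives $\alpha=\frac1{xz}-1$, $\alpha'=\frac1{xz'}-1$ and $\beta=\frac{z'-z}{2xzz'}=\frac1{zz'}$.
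\end{proof}

For $x=1$ we get $\xi=0$, so the lemma also covers fans with base $0$.

\begin{lemma}\label{lem:coprime}
For all positive integers $x,c,D$ there are arbitrarily large $b\equiv1\pmod x$ such that $b$ and $b+2cx$ are coprime to each other and to $D$.
\end{lemma}

\begin{proof}
Require $b\equiv1\pmod x$, so that no prime factor of $x$ divides $b$ or $b+2cx$. For every other prime factor $\pi$ of $2cxD$, prescribe a residue of $b$ modulo $\pi$ different from $0$ and $-2cx$. This is possible also for $\pi=2$, where the two excluded residues coincide. The Chinese remainder theorem gives arbitrarily large such $b$. A common divisor of $b$ and $b+2cx$ divides $2cx$, which is coprime to $b$.
\end{proof}

\begin{lemma}\label{lem:dioph}
Given a non-constant $F\in\Z[v_1,\dots,v_k]$, one can compute a fraction system $\Sigma$ such that:
\begin{enumerate}
\item[(i)] if $\Sigma$ has a solution, then $F$ has an integer zero;
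\item[(ii)] if $F$ has a zero in positive integers, then for every $K\ge1$ the system $\Sigma$ has a solution whose denominators are coprime to $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the polynomial with integer coefficients
\[
\Phi(X_1,\dots,X_{2k})=4^{\deg F}\left(1-F\Bigl(\frac{X_1-X_2}2,\dots,\frac{X_{2k-1}-X_{2k}}2\Bigr)^2\right).
\]
At odd integers, $\Phi$ is positive exactly when the half-differences form a zero of $F$. Write $\Phi=\sum_\mu g_\mu\mu$, a sum over monomials with non-zero coefficients, and let $C=1+\sum_\mu|g_\mu|$.

The system has \emph{main variables} $\theta_1,\dots,\theta_{2k}$, whose denominators stand for $X_1,\dots,X_{2k}$. It has a \emph{scale variable} $\gamma$ and, for each monomial $\mu=X_{j_1}\cdots X_{j_r}$, further scale variables $\gamma_{\mu,1},\dots,\gamma_{\mu,r}$. Put $\gamma_{\mu,0}=\gamma$ and $\gamma_\mu=\gamma_{\mu,r}$. The constraints are:
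\begin{enumerate}
\item[(a)] $\Pos(c\omega)$, for every scale variable $\omega$ and $c=1,\dots,C$;
\item[(b)] for every $\mu$ and $h=1,\dots,r$, the comparison $\Less(0,\gamma_{\mu,h};\theta_{j_h},\gamma_{\mu,h-1})$ if $g_\mu>0$, and the comparison $\Less(\theta_{j_h},\gamma_{\mu,h-1};0,\gamma_{\mu,h})$ if $g_\mu<0$;
\item[(c)] $\Pos\bigl(\sum_\mu g_\mu\gamma_\mu\bigr)$.
\end{enumerate}

To prove (i), take a solution, and let $x_j=\den(\theta_j)$ and $\mathbf x=(x_1,\dots,x_{2k})$. By induction on $c$, the constraints (a) give $c\fr\omega<\frac12$ for all $c\le C$. So $\sum_\mu g_\mu\fr{\gamma_\mu}$ has absolute value less than $\frac12$, and by (c) it is positive. Applying (\ref{eq:less}) along each monomial gives $g_\mu\fr{\gamma_\mu}\le g_\mu\,\mu(\mathbf x)\fr\gamma$, for either sign of $g_\mu$. Therefore
\[
0<\sum_\mu g_\mu\fr{\gamma_\mu}\le\Phi(\mathbf x)\fr\gamma .
\]
Since the $x_j$ are odd, $F$ has an integer zero.

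To prove (ii), let $(v_1,\dots,v_k)$ be a zero in positive integers. By repeated use of Lemma~\ref{lem:coprime} with $x=1$, choose pairwise coprime $x_1,\dots,x_{2k}$, all coprime to $2K$, with $x_{2j-1}=x_{2j}+2v_j$. Then $\Phi(\mathbf x)>0$. Set $\theta_j=(x_j-1)/(2x_j)$. We call the scale and fan variables \emph{auxiliary}, and define their values in three stages.

\emph{Weights.} Give the scale variables the positive rational weights
\[
\wt(\gamma)=1,\qquad
\wt(\gamma_{\mu,h})=\bigl(1-\eta\operatorname{sgn}(g_\mu)\bigr)\,x_{j_h}\wt(\gamma_{\mu,h-1}),
\]
where $0<\eta<1$ is rational. As $\eta\to0$, the sum $\sum_\mu g_\mu\wt(\gamma_\mu)$ tends to $\Phi(\mathbf x)$. Fix $\eta$ so that the sum is positive. For each comparison $\Less(\xi_1,\gamma_1;\xi_2,\gamma_2)$ in (b), the definition of the weights lets us choose rationals $w_1,w_2$ with
\begin{equation}\label{eq:weights}
\den(\xi_1)\wt(\gamma_1)<w_1<w_2<\den(\xi_2)\wt(\gamma_2).
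\end{equation}
Give weight $w_1$ to both variables of the first fan, and weight $w_2$ to both variables of the second. Choose $\kappa\ge1$ such that $a_\omega=\kappa/\wt(\omega)$ is an integer for every auxiliary variable $\omega$.

\emph{Denominators.} By repeated use of Lemma~\ref{lem:coprime} with $c=1$, choose integers $b_\omega>a_\omega$ that are pairwise coprime and coprime to $D=2Kx_1\cdots x_{2k}$. In each fan whose base has denominator $x$, choose them so that $b_\zeta\equiv1\pmod x$ and $b_{\zeta'}=b_\zeta+2x$. For $\omega\ne\omega'$, the integer
\[
\delta_{\omega\omega'}=a_\omega b_{\omega'}-a_{\omega'}b_\omega
\]
is non-zero, since otherwise $b_\omega$ would divide $a_\omega$. Let $N$ be a positive common multiple of $D$ and all the $\delta_{\omega\omega'}$, and put $z_\omega=a_\omega N+b_\omega$.

Each $z_\omega$ is congruent to $b_\omega$ modulo $N$, so it is coprime to $D$. A prime dividing both $z_\omega$ and $z_{\omega'}$ would divide $a_\omega z_{\omega'}-a_{\omega'}z_\omega=\delta_{\omega\omega'}$, hence $N$, hence both $b_\omega$ and $b_{\omega'}$. So the $z_\omega$ are pairwise coprime. In each fan, $z_\zeta$ is odd, $z_\zeta\equiv1\pmod x$ and $z_{\zeta'}=z_\zeta+2x$.

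\emph{Values.} Give each scale variable $\omega$ the value $1/z_\omega$, and give the fan variables the values of Lemma~\ref{lem:fan}. The denominators are as required, and all the $\Unit$ constraints hold. Now let $N\to\infty$ through common multiples as above, and put $\varepsilon=1/(\kappa N)$. A scale variable $\omega$ is asymptotic to $\wt(\omega)\varepsilon$. In a fan of weight $w$ whose base has denominator $x$, both $\fr\alpha$ and $\fr{\alpha'}$ are asymptotic to $w\varepsilon/x$, and $\fr\beta$ is asymptotic to $w^2\varepsilon^2$. All these numbers are positive and tend to $0$. So, for large $N$, the constraints (a) hold, the inequalities in (b) hold by (\ref{eq:weights}), and (c) holds by the choice of $\eta$.
\end{proof}

\subsection{Encoding a fraction system in two parameters}

Fix the number $n\ge1$ of variables, and let $m=n+1$ and $K=(m!)^2$. The indices $i,j$ range over $1,\dots,m$. We use the terms
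\[
P=Kp+1,\qquad Q=Kq+1,\qquad R=KP+1,\qquad G_j=Q+jK,\qquad L_j=Q+jKR .
\]
The moduli $G_j$ will split $P$ into coprime factors. The moduli $L_j$ will let us shift a residue modulo $P$ by a different constant at each factor. Their common divisor $R$ forces the shifted residues to describe a single number.

\begin{definition}
A valuation is \emph{admissible} if
\[
R\mid Q,\qquad (iR-j)\mid KQ\ \text{ for all } i\ne j,\qquad P\mid\lcm(G_1,\dots,G_m).
\]
\end{definition}

Each condition is expressed by a test of the form (\ref{eq:div}). Here $iR-j-1$ is a non-zero term because $K\ge m$.

\begin{lemma}\label{lem:gcd}
Under an admissible valuation, the numbers $x_j=\gcd(P,G_j)$ are odd and pairwise coprime, and their product is $P$. Moreover, for all $i\ne j$,
\[
\gcd(L_j,P)=\gcd(L_j,G_j)=x_j,\qquad \gcd(L_i,L_j)=R,\qquad \gcd(G_i,G_j)=\gcd(L_i,G_j)=1 .
\]
\end{lemma}

\begin{proof}
The numbers $P$, $G_j$ and $L_j$ are congruent to $1$ modulo $K$, so they are coprime to $K$ and to $1,\dots,m$. Since $G_i-G_j=(i-j)K$, the $G_j$ are pairwise coprime. The odd number $P$ divides their product, and the first claim follows.

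The identity $L_j-G_j=jK^2P$ gives $\gcd(L_j,P)=\gcd(L_j,G_j)=x_j$. The identity $L_i-L_j=(i-j)KR$ gives $\gcd(L_i,L_j)=\gcd(L_i,R)$, which is $R$ because $R\mid Q$. Finally, $L_i-G_j=K(iR-j)$. A common prime factor of $L_i$ and $G_j$ does not divide $K$. So it divides $iR-j$, hence $KQ$, hence $Q$, hence $G_j-Q=jK$. This is impossible.
\end{proof}

Let $e_j\in[0,P-1]$ be congruent to $1$ modulo $x_j$ and to $0$ modulo $P/x_j$. Then $\theta_j=e_j/P$ has denominator $x_j$. We say that the admissible valuation \emph{encodes} the tuple $(\theta_1,\dots,\theta_n)$, taken modulo $1$. The last factor $x_m$ serves only to adjust the numerators.

\begin{lemma}\label{lem:encode}
Every tuple of $n$ rationals whose denominators are pairwise coprime and coprime to $K$ is encoded by some admissible valuation.
\end{lemma}

\begin{proof}
Write the rationals in lowest terms as $c_1/x_1,\dots,c_n/x_n$, and let $X=x_1\cdots x_n$. By the Chinese remainder theorem there is $x_m>1$ with
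\[
Xx_m\equiv1\pmod K,\qquad c_j(X/x_j)\,x_m\equiv1\pmod{x_j}\quad(j\le n).
\]
In particular, $x_m$ is coprime to $KX$. Define the positive integer $p$ by $P=Xx_m$. This also fixes $R$.

For $i\ne j$, the integer
\[
D_{ij}=\frac{iR-j}{i-j}=1+\frac{iK}{i-j}\,P
\]
is congruent to $1$ modulo $m!\,P$. Hence $D=R\prod_{i\ne j}|D_{ij}|$ is coprime to $KP$. We can therefore choose $Q>1$ with
\[
Q\equiv1\pmod K,\qquad Q\equiv0\pmod D,\qquad Q\equiv-jK\pmod{x_j}\quad(j\le m).
\]
This defines a positive integer $q$. We have $R\mid Q$, and $iR-j=(i-j)D_{ij}$ divides $KQ$. Also $x_j\mid G_j$ for every $j$, so the valuation is admissible. Since the $G_j$ are pairwise coprime, $\gcd(P,G_j)=x_j$. For $j\le n$, the choice of $x_m$ gives $e_j\equiv c_jP/x_j\pmod P$, that is, $e_j/P\equiv c_j/x_j\pmod1$.
\end{proof}

\paragraph{Testing the encoded tuple.}
Let $f=\sum_{j\le n}a_j\theta_j$ be an integer linear form, and put $a_m=0$. At the encoded tuple we have $\fr f=w/P$, where
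\[
w=\Bigl(\sum_j a_je_j\Bigr)\bmod P .
\]
Note that $w\equiv a_j\pmod{x_j}$ for every $j$. For $J\subseteq\{1,\dots,m\}$, write $x_J=\prod_{j\in J}x_j$.

\begin{lemma}\label{lem:shift}
Fix an admissible valuation and sets $U,V\subseteq\{0,\dots,P-1\}$. Some integer $t$ satisfies
\begin{equation}\label{eq:test}
t\bmod P\in U,\qquad G_j\mid t\ \text{ for } j\notin J,\qquad (t-a_jR)\bmod L_j\in V\ \text{ for all } j
\end{equation}
if and only if some multiple $u\in U$ of $P/x_J$ satisfies $(u-w)\bmod P\in V$.
\end{lemma}

\begin{proof}
Suppose that $t$ satisfies (\ref{eq:test}), and let $u=t\bmod P$. For $j\notin J$, the number $x_j$ divides both $t$ and $P$. So $u$ is a multiple of $P/x_J$. Each remainder $(t-a_jR)\bmod L_j$ is congruent to $t$ modulo $R$, because $R\mid L_j$. It is also less than $P<R$. These remainders are therefore all equal to one number $v\in V$. Since $x_j\mid L_j$ and $R\equiv1\pmod{x_j}$, we have
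\[
v\equiv t-a_j\equiv u-w\pmod{x_j}
\]
for every $j$. Hence $v=(u-w)\bmod P$.

Conversely, given $u$, let $v=(u-w)\bmod P$ and consider the congruences
\[
t\equiv u\pmod P,\qquad t\equiv0\pmod{G_j}\ \ (j\notin J),\qquad t\equiv v+a_jR\pmod{L_j}\ \ (\text{all } j).
\]
A system of congruences is solvable if every two of them agree modulo the greatest common divisor of their moduli. By Lemma~\ref{lem:gcd} there are only two kinds of agreement to check. The congruences for $L_i$ and $L_j$ both give $v$ modulo $R$. The congruences for $P$ and $L_j$ both give $u$ modulo $x_j$; when $j\notin J$ this residue is $0$, as the congruence for $G_j$ requires. So a solution exists, and it satisfies (\ref{eq:test}) because $v<P<L_j$.
\end{proof}

\begin{lemma}\label{lem:tests}
Given a fraction system $\Sigma$ in $n$ variables, one can compute finitely many tests that are all passed exactly by the admissible valuations that encode a solution of $\Sigma$.
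\end{lemma}

\begin{proof}
Include the tests for admissibility, and assume from now on that they are passed. By Lemma~\ref{lem:gcd}, the encoded tuple has odd, pairwise coprime denominators. Let $H$ be the term $(K/2)p$, so that $P=2H+1$. Intervals below are intervals of integers.

For a constraint $\Pos(f)$, use (\ref{eq:test}) with $J=\{1,\dots,m\}$, $U=\{0\}$ and $V=[0,H]$. By Lemma~\ref{lem:shift}, no integer $t$ satisfies it exactly when $(-w)\bmod P\notin[0,H]$. This means $1\le w\le H$, which is $\Pos(f)$.

A constraint $\Unit(f)$ implies $\Pos(f)$, since the denominators are odd. We include the test for $\Pos(f)$, and may thus assume $1\le w\le H$. We also use (\ref{eq:test}) with
\[
J=\{j\mid a_j\ne0\},\qquad U=[1,H],\qquad V=[H+1,2H].
\]
For $u\in U$, we have $(u-w)\bmod P\in V$ exactly when $u<w$. So no integer $t$ satisfies the conditions exactly when $P/x_J$ has no positive multiple below $w$. As $w$ is itself a positive multiple of $P/x_J$, this means $w=P/x_J$, which is $\Unit(f)$.

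It remains to see that the conditions in (\ref{eq:test}) are windows. Those modulo $P$ and $G_j$ are $[P;0,1]$, $[P;1,H]$ and $[G_j;0,1]$. Those modulo $L_j$ have width $H+1$ or $H$, and $L_j$ minus the width is a term. Their offsets are $a_jR$ or $a_jR+H+1$, which may have negative coefficients. All three coefficients of $L_j$ are positive, so adding a constant multiple of $L_j$ turns the offset into a term without changing the set.
\end{proof}

\begin{theorem}\label{th:main}
It is undecidable, given a complete non-deterministic TFSM with timeouts that has one input, two outputs and all timeouts in $\{1,p,q,\infty\}$, whether some positive integers $p,q$ make it equivalent to $\Mall$. This problem is complete for the recursively enumerable sets.
\end{theorem}

\begin{proof}
The problem is recursively enumerable, since equivalence is decidable under each valuation. By the Davis--Putnam--Robinson--Matiyasevich theorem~\cite{Matiyasevich}, the existence of an integer zero of a given non-constant integer polynomial $F_0$ is complete for the recursively enumerable sets. Let $F$ be obtained from $F_0$ by replacing each variable with the difference of two new ones. Apply Lemma~\ref{lem:dioph} to $F$ to get $\Sigma$, then Lemma~\ref{lem:tests} to get tests, and then Lemma~\ref{lem:machine} to get $M$.

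If $M[\nu]$ is equivalent to $\Mall$, then $\nu$ passes the tests and encodes a solution of $\Sigma$. By Lemma~\ref{lem:dioph}(i), $F$ has an integer zero, and so does $F_0$.

Conversely, if $F_0$ has an integer zero, then $F$ has a zero in positive integers. Let $n$ be the number of variables of $\Sigma$. By Lemma~\ref{lem:dioph}(ii), $\Sigma$ has a solution with denominators coprime to $K=((n+1)!)^2$. By Lemma~\ref{lem:encode}, an admissible valuation $\nu$ encodes it. This valuation passes all the tests, so $M[\nu]$ is equivalent to $\Mall$.
\end{proof}

A failed test is revealed by a word with positive integer delays. The theorem therefore holds also in discrete time, and when zero delays are forbidden.

\begin{corollary}\label{cor:bound}
For every computable $\varphi:\N\to\N$ there is a machine of the kind in Theorem~\ref{th:main}, with some number $k$ of states, that is equivalent to $\Mall$ under some valuation, but under none with $p,q\le\varphi(k)$.
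\end{corollary}

\begin{proof}
Otherwise the problem could be decided by trying finitely many valuations.
\end{proof}

Non-determinism can be traded for composition. In the \emph{serial composition} of complete deterministic TFSMs, the timed output word of each machine is the timed input word of the next.

\begin{corollary}\label{cor:serial}
It is undecidable, given a finite sequence of complete deterministic TFSMs with timeouts in $\{1,p,q,\infty\}$ and no guards, whether some positive integers $p,q$ make their serial composition equivalent to the one-state machine with constant output $0$.
\end{corollary}

\begin{proof}
Take the tests $T_1,\dots,T_r$ from the proof of Theorem~\ref{th:main}. All machines read and write copies of the alphabet $\{0,\dots,r\}$. For each window of each $T_k$, take its gadget as a machine whose initial state is the entry, and let every input lead back to the entry. In unmarked states this machine answers the input $k$ with $0$. In every other case it copies its input.

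Outputs are instantaneous, so all the machines see the same delays. The composition answers $0$ with $0$. It answers $k\ge1$ with $k$ if the preceding delay leads all gadgets of $T_k$ to marked states, and with $0$ otherwise. Its output is thus always $0$ exactly when all the tests are passed.
\end{proof}

\section{Comparison of Parametric TFSM Models}\label{sec:comparison}

Theorem~\ref{th:main} uses loops of timeouts, two parameters and non-determinism. We now show that each of them is needed for a pair of complete machines, even when guards are allowed. Besides the decidability of Presburger arithmetic, we use two known results.
\begin{enumerate}
\item[(A)] Given a first-order formula over $(\Z;0,1,+,\le)$ that may also multiply by one fixed free variable $p$, it is decidable whether the formula is satisfiable for some value of $p$~\cite{BGW,MS}.
\item[(B)] The existential theory of $(\Z;0,1,+,\le,\mid)$, where $\mid$ is divisibility, is decidable~\cite{Beltyukov,Lipshitz}.
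\end{enumerate}

\begin{proposition}\label{prop:loopfree}
Parametric equivalence is decidable, with any number of parameters, for TFSMs without loops of timeouts. In particular, it is decidable for TFSMs with timed guards.
\end{proposition}

\begin{proof}
By (\ref{eq:shape}), the condition $t\in E(s,e)$ is a Presburger formula in $t$ and the parameters. Hence the condition of Lemma~\ref{lem:profiles} is a Presburger formula in the parameters.
\end{proof}

\begin{proposition}\label{prop:one}
Parametric equivalence is decidable for TFSMs with one parameter.
\end{proposition}

\begin{proof}
The condition $t\in Y+\ell\N$ says that $t-\ell k\in Y$ for some $k\ge0$. Since $\ell=ap+b$, it needs only multiplication by $p$. So (A) applies to the condition of Lemma~\ref{lem:profiles}, conjoined with $p\ge1$.
\end{proof}

\begin{proposition}\label{prop:det}
Parametric equivalence is decidable, with any number of parameters, for complete deterministic TFSMs.
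\end{proposition}

\begin{proof}
Let $\sim$ be a relation between the states of $M$ and $M'$ that relates the initial states. Two transitions $e$ of $M$ and $e'$ of $M'$ \emph{clash} if they have the same input, and either their outputs differ or their targets are unrelated. We claim that $M[\nu]$ and $M'[\nu]$ are equivalent if and only if, for some such relation,
\[
E(s,e)\cap E(s',e')=\emptyset\quad\text{whenever $s\sim s'$ and $e,e'$ clash.}
\]
Sufficiency follows by induction on the length of the input word. For necessity, relate the states reached by the two machines on a common timed input word. There are finitely many relations, so by (B) it is enough to express one disjointness condition by an existential formula.

If either set is empty because a source state cannot be reached, there is nothing to express. Otherwise, by (\ref{eq:shape}), the sets are $Y+Z$ and $Y'+Z'$, where $Z$ is $\{0\}$ or $\ell\N$, and $Z'$ is $\{0\}$ or $\ell'\N$. Emptiness of $Y$ or $Y'$ is a Boolean combination of linear inequalities. If both are non-empty, then $Y-Y'$ is an interval $[a,b]$ of integers. Its finite endpoints are definable by Boolean combinations of linear inequalities, and whether an endpoint is infinite does not depend on the valuation.

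The two sets are disjoint exactly when $[a,b]$ misses $Z'-Z$, which is one of $\{0\}$, $\ell'\N$, $-\ell\N$ and $\gcd(\ell,\ell')\Z$. The first case is linear. For $g>0$, the interval misses $g\Z$ exactly when
\[
\exists u\ \bigl(g\mid u\ \wedge\ u<a\ \wedge\ b<u+g\bigr).
\]
It misses $\ell'\N$ exactly when $b<0$ or it misses $\ell'\Z$, and the case of $-\ell\N$ is symmetric. Finally, $g=\gcd(\ell,\ell')$ is equivalent to
\[
g>0\ \wedge\ g\mid\ell\ \wedge\ g\mid\ell'\ \wedge\ \exists u\ \bigl(\ell\mid u\ \wedge\ \ell'\mid u+g\bigr).\qedhere
\]
\end{proof}

Table~\ref{tab:summary} collects these results. Loops of timeouts, which separate timeouts from guards in expressive power~\cite{BEVY14}, also separate them in decidability once the machines are non-deterministic and have two parameters.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\hline
Class of TFSMs & One parameter & Two or more parameters\\
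\hline
Timed guards only & decidable & decidable\\
Guards and loop-free timeouts & decidable & decidable\\
Guards and timeouts, complete and deterministic & decidable & decidable\\
Timeouts, non-deterministic & decidable & undecidable\\
Guards and timeouts, non-deterministic & decidable & undecidable\\
\hline
\end{tabular}
\caption{The parametric equivalence problem, with positive integer parameters.}
\label{tab:summary}
\end{table}

\section{Conclusions}

We have determined how many unknown integer time constants equivalence checking of non-deterministic TFSMs can tolerate. With one unknown, the existence of a value that makes two machines equivalent is decidable. With two it is undecidable, even without guards and against a one-state specification, and the least suitable values have no computable bound. The same obstacle arises for serial compositions of arbitrarily many deterministic machines, although a single pair of complete deterministic machines can be handled with any number of unknowns.

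Our reduction compares many loops during the same delay, while Proposition~\ref{prop:det} compares only two. We leave open the least number of deterministic components for which Corollary~\ref{cor:serial} holds, as well as the exact complexity of the decidable cases.

\end{document}
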